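# A NEARLY OPTIMAL GRADIENT METHOD FOR STRONGLY CONVEX-CONCAVE PROBLEMS WITH AN UNKNOWN SPLITTING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X=E^n$, with inner product $(\cdot,\cdot)$, and let $f$ be a real function on $X$ whose gradient $F$ satisfies

$$\|F(x)-F(y)\|\le L\|x-y\|. \tag{1}$$

Our problem is to solve $F(x)=0$ when the solution is a saddle point of $f$, but we are not told in which directions $f$ is to be minimized and in which it is to be maximized.

Suppose that $X$ is the orthogonal sum of $X_+$ and $X_-$, and that $f$ is strongly convex with modulus $\mu_+$ along $X_+$ and strongly concave with modulus $\mu_-$ along $X_-$. The reflection $Kv=v_+-v_-$ then satisfies [2]

$$(F(x+v)-F(x),Kv)\ge\mu_+\|v_+\|^2+\mu_-\|v_-\|^2 . \tag{2}$$

Put $\mu=\min(\mu_+,\mu_-)$ and $\kappa=L/\mu$. The extragradient method [3], applied to the monotone map $KF$, reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps. Every step requires $K$.

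Often the splitting exists but is not available. Consider for example the nonresonant equation

$$Ax+\nabla\theta(x)=b,$$

where $A$ is symmetric and indefinite, its eigenvalues have modulus at least $\sigma$, and $\nabla\theta$ has Lipschitz constant $\sigma-\mu$. Here $X_\pm$ are spectral subspaces of $A$. Applying $K$ by a polynomial in $A$ may itself take on the order of $\kappa$ multiplications, so the total cost is quadratic in $\kappa$.

When $f$ is quadratic the splitting is unnecessary. Luenberger [1] extended conjugate gradients to every nonsingular symmetric matrix by means of hyperbolic pairs, without passing to the squared equation. The minimum residual method [4] attains the rate $O(\kappa\log(1/\varepsilon))$ for all such matrices.

For nonquadratic $f$, methods that ignore the splitting usually return to squaring: they decrease $\|F\|^2$ or a substitute for it [5], [6]. Such a function need not be convex. It satisfies a gradient dominance inequality, but that inequality alone does not permit acceleration [7]. Su, Zhang and Zhao [8], [9] have recently obtained dimension-free bounds under a nondegeneracy hypothesis that involves no splitting. The method of [9] alternates fixed descent and ascent steps, and any such iteration needs order $\kappa^2\log(1/\varepsilon)$ steps even for quadratics. Shugart and Altschuler [10] use steps of both signs, but their nonlinear analysis uses the splitting. We know of no earlier bound, for unknown splitting, in which the exponent of $\kappa$ is less than two.

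In this paper we show that not knowing the splitting costs at most a logarithmic factor. Besides (1), we assume only that there exist $\mu>0$ and a map $K:X\to X$, not necessarily linear, such that for all $x,v,v'$

$$K(0)=0,\qquad \|K(v)-K(v')\|\le\|v-v'\|,\qquad (F(x+v)-F(x),K(v))\ge\mu\|v\|^2 . \tag{3}$$

Again $\kappa=L/\mu$. Condition (3) includes (2). It also covers the Lagrangian $\theta(x)+(\lambda,Dx-b)$ of a linearly constrained problem, the nonlinear form of the example in [1]. If $\theta$ is strongly convex, $D$ has full row rank, and $\ell$ bounds both $\|D\|$ and the Lipschitz constant of $\nabla\theta$, one may take $K(v,\lambda)=\frac12(v+D'\lambda/\ell,\,-\lambda)$.

Our algorithm is given $L$, but neither $K$ nor $\mu$. In its randomized form it reduces $\|F\|$ by a factor $\varepsilon$ with an expected number

$$O\big(\kappa\log(2\kappa)\log(1/\varepsilon)\big)$$

of gradient evaluations, whatever the dimension. A deterministic form, which also uses values of $f$, has $\log^3(2\kappa)$ in place of $\log(2\kappa)$. No second derivatives are assumed. Under (2), with $\mu_\pm$ known, we also obtain the finer rate $L/\sqrt{\mu_+\mu_-}$ up to logarithmic factors.

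Apart from the logarithms in $\kappa$ these bounds cannot be improved. In high dimension, solving $Bx=b$ takes order $\kappa\log(1/\varepsilon)$ multiplications by $B$ and $B'$, even with randomization [11]. That problem is a case of ours, with the symmetric matrix having off-diagonal blocks $B$ and $B'$. The rate $L/\sqrt{\mu_+\mu_-}$ is the lower bound of [12] for deterministic first-order methods that are given the splitting.

The method combines momentum on each of about $\log\kappa$ time scales with a penalty, on the same scales, against changes in the residual. The map $K$ appears only in the proof.

Several ingredients are borrowed. The merit function is a regularized gap function in the manner of Fukushima [13]. The exponentially distributed step length is from Zhang and Cutkosky [14], and the removal of bias by a random number of inner iterations is from Rhee and Glynn [15]. Bisection along a momentum direction is used in [16]. The dyadic decomposition in Lemma 5 is the classical device of Rademacher and Menshov. The outer iteration of §4 follows the accelerated proximal approach of [17].

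**2. The algorithm.** Dividing $f$ by $L$, we take $L=1$ in §§2 and 3. For $y,c\in X$ define

$$\Psi(y,c)=\max_v\,\big\{f(y+v)-f(y)-(c,v)-2\|v\|^2\big\}. \tag{4}$$

The expression in braces is strongly concave in $v$. Its maximizer $v=v(y,c)$ is the unique solution of

$$F(y+v)=c+4v, \tag{5}$$

and we write $p=p(y,c)=F(y+v)-F(y)$.

A *cycle of order* $m\ge2$ consists of $T=2^m$ steps. It uses the weights

$$\gamma_0=\tfrac12,\qquad \gamma_1=\cdots=\gamma_{m-1}=\gamma=\frac1{2m+5000},$$

whose sum is at most 1. It maintains a point $x$, anchors $u_0,\dots,u_{m-1}$ and sums $S_0,\dots,S_{m-1}$. Initially all anchors and sums are zero, and $G>0$ denotes the initial value of $\|F(x)\|$.

Step $j$, for $j=1,\dots,T$, begins by forming

$$c=\sum_k\gamma_ku_k,\qquad d=-\tfrac14\sum_k\gamma_kS_k,\qquad y=x+sd, \tag{6a}$$

$$v^0=u_0,\qquad v^{i+1}=\tfrac14\big(F(y+v^i)-c\big),\qquad p^i=F(y+v^i)-F(y). \tag{6b}$$

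The step length $s$ and approximations $\tilde v,\tilde p$ to $v(y,c),p(y,c)$ are specified below. The step is completed by

$$x\leftarrow y-\tfrac14\tilde p,\qquad S_k\leftarrow S_k+\tilde p\quad\text{for all }k, \tag{6c}$$

$$u_k\leftarrow\tilde v,\qquad S_k\leftarrow0\quad\text{for each }k\text{ such that }2^k\text{ divides }j. \tag{6d}$$

The *trial point* of the step is $z_j=y+\tilde v$.

*Case A: randomized steps.* Independently of each other and of the past, draw $s$ from the exponential distribution of mean 1, and an integer $N\ge1$ with probability $2^{-N}$. Put

$$\tilde v=v^3,\qquad \tilde p=p^3+2^N\big(p^{N+3}-p^{N+2}\big). \tag{7}$$

A step uses seven values of $F$ on the average.

*Case B: deterministic steps.* Let

$$\delta=1/(100T),\qquad \bar s=\ln(4/\delta),\qquad M=\lceil3\log_2(1/\delta)\rceil .$$

Let $\tilde\varphi(t)$ be the expression in braces in (4), evaluated at $y=x+td$ and at the corresponding $v^M$. Put

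$$\tilde\chi(t)=e^{-t}\big(\tilde\varphi(t)-\tilde\varphi(0)-\delta G^2/4\big).$$

Starting from $[0,\bar s]$, bisect repeatedly, retaining a half $[l,r]$ with $\tilde\chi(r)\ge\tilde\chi(l)$, until $r-l\le\delta^2$. Then take $s=l$, $\tilde v=v^M$ and $\tilde p=p^M$. A step uses $O(m^2)$ values of $f$ and $F$.

In either case, a *stage* runs cycles of orders $m=2,3,\dots$, all from the same point, until one produces a trial point with $\|F(z_j)\|\le G/2$. The next stage starts from that point. The algorithm stops if it meets a zero of $F$.

**3. Proof of convergence.** Throughout this section (1) and (3) are assumed, with $L=1$. The symbol $\mathbf E$ denotes expectation and may be ignored in Case B.

A *block of level* $k$, for $0\le k<m$, is a set of steps $I=\{(i-1)2^k+1,\dots,i2^k\}$. The anchor $u_k$ is constant during $I$ and is reset at its end. Let $\Delta_I$ be the change in $u_k$ at that reset. Let $S_I=\sum_{j\in I}\tilde p_j$, which is the value of $S_k$ discarded there. For each step put

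$$B_j=\sum_I\gamma_{k(I)}\|\Delta_I\|^2,\qquad C_j=\sum_I\gamma_{k(I)}\|S_I\|^2,$$

where $k(I)$ is the level of $I$ and the sums are over the blocks ending at $j$. The block $\{j\}$ of level 0 is always among them, so

$$\|\tilde v-u_0\|^2\le2B_j,\qquad \|\tilde p\|^2\le2C_j . \tag{8}$$

LEMMA 1. *Let $v=v(y,c)$ and $p=p(y,c)$. Then*

$$\tfrac1{10}\|F(y)-c\|^2\le\Psi(y,c)\le\tfrac16\|F(y)-c\|^2,\qquad \|p\|\le\|v\|\le\tfrac13\|F(y)-c\|, \tag{9}$$

*and for all $\xi,\eta$,*

$$-\|\xi\|^2\le\Psi(y+\xi,c+\eta)-\Psi(y,c)-(p,\xi)+(v,\eta)\le\tfrac32\|\xi\|^2+\tfrac14\|\eta\|^2 . \tag{10}$$

*Thus $p$ is the gradient of $\Psi$ in $y$. It is Lipschitz in $y$ with constant 3. Replacing $v$ by $v+h$ in (4) lowers the value by at most $\frac52\|h\|^2$.*

*Proof.* By (1), the expression in (4) differs from $(F(y)-c,v)-2\|v\|^2$ by at most $\frac12\|v\|^2$. This gives the bounds for $\Psi$. The other bounds in (9) follow from (1) and (5).

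Evaluate the same expression at $y+\xi$, $c+\eta$, $v+h$, and expand $f$ about $y+v$ and about $y$. By (5) the result is

$$\Psi(y,c)+(p,\xi)-(v,\eta)-(\eta,h)-2\|h\|^2+R,\qquad |R|\le\tfrac12\|\xi+h\|^2+\tfrac12\|\xi\|^2 .$$

Taking $h=0$ gives the left side of (10). Using $R\le\frac32\|\xi\|^2+\|h\|^2$ and maximizing over $h$ gives the right side. Taking $\xi=\eta=0$ gives the last assertion. Finally, (5) shows that $v$ is Lipschitz in $y$ with constant $\frac13$, so $p$ is Lipschitz with constant $\frac73$. ∎

LEMMA 2. *At every step,*

$$\|\tilde v-v\|\le\tfrac1{63}\|\tilde v-u_0\|\le\tfrac1{40}\sqrt{B_j},\qquad \|\tilde p-p\|\le\tfrac1{18}\|\tilde v-u_0\|\le\tfrac1{10}\sqrt{B_j}.$$

*Proof.* Let $\rho=\|v-u_0\|$. The iteration (6b) contracts with ratio $\frac14$, so

$$\|p^i-p\|\le\|v^i-v\|\le4^{-i}\rho .$$

At least three iterations are made. Hence $\|\tilde v-v\|\le\rho/64$ and $\rho\le\frac{64}{63}\|\tilde v-u_0\|$. With (8), this proves the first assertion, and also the second in Case B. In Case A, for every value of $N$,

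$$\|\tilde p-p\|\le4^{-3}\rho+2^N\cdot\tfrac54\,4^{-N-2}\rho\le\tfrac7{128}\rho\le\tfrac1{18}\|\tilde v-u_0\| .\qquad∎$$

We define the energy of the algorithm to be

$$\mathcal E=\Psi(x,c)+\tfrac12\sum_k\gamma_k\|u_k\|^2+\tfrac18\sum_k\gamma_k\|S_k\|^2,$$

and denote its value after step $j$ by $\mathcal E_j$. By (9) it is nonnegative, and $\mathcal E_0\le G^2/6$.

LEMMA 3. *With the quantities of (6a), let $\omega_j=\Psi(y,c)-\Psi(x,c)-(\tilde p,d)$. Then*

$$\mathcal E_j\le\mathcal E_{j-1}+\omega_j-\tfrac18(B_j+C_j).$$

*Proof.* The resets change $c$ by $\eta=\sum\gamma_{k(I)}\Delta_I$, summed over the blocks ending at $j$. Since the weights have sum at most 1, we have $\|\eta\|^2\le B_j$. Apply (10) with this $\eta$ and $\xi=-\tilde p/4$. The first term of $\mathcal E$ increases by at most

$$\omega_j+(\tilde p,d)-\tfrac14(p,\tilde p)-(v,\eta)+\tfrac3{32}\|\tilde p\|^2+\tfrac14B_j .$$

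The second term increases by exactly

$$(\tilde v,\eta)-\tfrac12B_j .$$

The third term increases by at most

$$-(\tilde p,d)+\tfrac18\|\tilde p\|^2-\tfrac18C_j .$$

Adding and using Lemma 2, we obtain

$$\mathcal E_j-\mathcal E_{j-1}\le\omega_j-\tfrac1{32}\|\tilde p\|^2+\tfrac1{40}\|\tilde p\|\sqrt{B_j}+\tfrac1{40}B_j-\tfrac14B_j-\tfrac18C_j .$$

The two terms containing $\|\tilde p\|$ have sum at most $B_j/200$, and $\frac14-\frac1{40}-\frac1{200}>\frac18$. ∎

LEMMA 4. *The bisection of Case B is well defined, and in both cases*

$$\mathbf E\sum_{j=1}^T(B_j+C_j)\le2G^2 . \tag{11}$$

*Proof.* By Lemma 3 it suffices to show that $\mathbf E\,\omega_j\le G^2/(100T)$ for each $j$. Put $\varphi(t)=\Psi(x+td,c)$, so that $\varphi'(s)=(p,d)$.

*Case A.* By Lemmas 1 and 2, every vector in the cycle is bounded by a polynomial in the step lengths, uniformly in the integers $N$. All the expectations we use therefore exist. Given the past and $s$, the mean of (7) is a telescoping series:

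$$p^3+\sum_{N\ge1}\big(p^{N+3}-p^{N+2}\big)=p . \tag{12}$$

Integration by parts gives

$$\int_0^\infty\big(\varphi(s)-\varphi(0)-\varphi'(s)\big)e^{-s}\,ds=0 .$$

Hence $\mathbf E\,\omega_j=0$.

*Case B.* All estimates are homogeneous in $G$, so take $G=1$. We prove $\omega_j\le\delta$ by induction. If it holds at the earlier steps, then $\mathcal E_{j-1}\le\frac16+\frac1{100}<\frac14$. Consequently

$$\|u_0\|\le1,\qquad \|d\|\le\tfrac12,\qquad \|F(x)-c\|\le2 .$$

For $0\le t\le\bar s$, (9) now gives $\|v(x+td,c)\|\le1+\bar s$. The initial error in (6b) is thus at most $2+\bar s\le1/\delta$. Since $4^{-M}\le\delta^6$, we have throughout this interval

$$\|p^M-p\|\le\delta^5,\qquad 0\le\varphi-\tilde\varphi\le\delta^5 .$$

In particular,

$$\tilde\chi(\bar s)\ge-\frac\delta4\Big(\delta^5+\frac14+\frac\delta4\Big)\ge-\frac\delta4=\tilde\chi(0).$$

If an interval has the required property, so does one of its halves. The bisection is therefore well defined, and its final interval has length between $\delta^2/2$ and $\delta^2$.

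Let $\chi(t)=e^{-t}(\varphi(t)-\tilde\varphi(0)-\delta/4)$. Then $\chi(r)-\chi(l)\ge-\delta^5$, so $\chi'(t)\ge-2\delta^3$ at some $t\in[l,r]$. Since $e^t\le4/\delta$ and $\tilde\varphi(0)\le\varphi(0)$, it follows that

$$\varphi(t)-\varphi(0)-\varphi'(t)\le\delta/4+8\delta^2 .$$

By Lemma 1, $\varphi-\varphi'$ is Lipschitz on $[0,\bar s]$ with constant $2+\bar s$. Therefore

$$\omega_j\le\delta/4+(10+\bar s)\delta^2+\delta^5\le\delta,$$

because $\delta\le1/400$. ∎

Up to this point only (1) has been used. The next lemma is the one place where $K$ enters. Let $w_j$ be the exact maximizer $v$ of step $j$ in Case A, and its approximation $\tilde v$ in Case B.

LEMMA 5. *In both cases,*

$$\mu\,\mathbf E\sum_{j=1}^T\|w_j\|^2\le2G^2/\gamma .$$

*Proof.* We first note that

$$\mathbf E\,(\tilde p_j,K(w_j))\ge\mu\,\mathbf E\|w_j\|^2 . \tag{13}$$

In Case B this is (3), since $\tilde p=F(y+\tilde v)-F(y)$. In Case A it follows from (12) and (3), since $v$ does not depend on the integer $N$ drawn at step $j$.

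Let $u_{k,j}$ be the value of $u_k$ during step $j$, and put $u_{m,j}=0$. The blocks of level $k$ fall into consecutive pairs $I',I$. On the first block $I'$ of a pair, $u_{k,j}=u_{k+1,j}$. On the second block $I$ both anchors are constant, and

$$u_{k,j}-u_{k+1,j}=\Delta_{I'} . \tag{14}$$

Since $K(0)=0$, we may write

$$K(w_j)=\big[K(w_j)-K(u_{0,j})\big]+\sum_{k=0}^{m-1}\big[K(u_{k,j})-K(u_{k+1,j})\big].$$

Take the inner product with $\tilde p_j$ and sum over $j$. The bracket of index $k$ vanishes on $I'$. On $I$ it is a constant vector of norm at most $\|\Delta_{I'}\|$. Hence

$$\sum_j(\tilde p_j,K(w_j))\le\sum_j\|\tilde p_j\|\,\|w_j-u_{0,j}\|+\sum_{(I',I)}\|S_I\|\,\|\Delta_{I'}\| ,$$

where the last sum runs over the pairs of all levels.

By Lemma 2, $\|w_j-u_{0,j}\|\le\frac{64}{63}\|\tilde v_j-u_{0,j}\|$. So by (8) the first sum on the right is at most $2\sum_j(B_j+C_j)$. Every weight is at least $\gamma$, so the second sum is at most $(2\gamma)^{-1}\sum_j(B_j+C_j)$. Since $2\le(2\gamma)^{-1}$, the result follows from (11) and (13). ∎

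THEOREM 1. *Assume (1) and (3), and let $2^m\ge10^4(2m+5000)\kappa$. Then a cycle of order $m$ satisfies*

$$\mathbf E\,\frac1T\sum_{j=1}^T\|F(z_j)\|^2\le\frac{G^2}{16}.$$

*It produces a trial point with $\|F(z_j)\|\le G/2$ with probability at least $\frac34$ in Case A, and always in Case B.*

*Proof.* By (1) and (5),

$$\|F(z_j)\|\le4\|v\|+\|c\|+\|\tilde v-v\|,\qquad \|c\|\le\|u_{0,j}\|+\gamma\sum_{k=1}^{m-1}\|u_{k,j}-u_{0,j}\| .$$

By Lemma 2 and (8),

$$\|v\|\le\|w_j\|+\tfrac1{40}\sqrt{B_j},\qquad \|u_{0,j}\|\le\|w_j\|+\tfrac32\sqrt{B_j}.$$

Hence

$$\|F(z_j)\|\le5\|w_j\|+2\sqrt{B_j}+\gamma\sum_{k=0}^{m-2}(m-1-k)\,\|u_{k,j}-u_{k+1,j}\| . \tag{15}$$

For a sequence $a_j$, write $|a|=(\mathbf E\,T^{-1}\sum_j\|a_j\|^2)^{1/2}$. Lemma 5, (11) and (14) give

$$|w|^2\le\frac{2\kappa G^2}{\gamma T},\qquad |\sqrt B|^2\le\frac{2G^2}T,\qquad |u_k-u_{k+1}|^2\le2^{k-m}\,\frac{2G^2}\gamma .$$

Since $\sum_{i\ge1}i\,2^{-(i+1)/2}<6$, the triangle inequality applied to (15) yields

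$$|F(z)|\le\Big(5\sqrt{\frac{2\kappa}{\gamma T}}+2\sqrt{\frac2T}+6\sqrt{2\gamma}\Big)G\le(0.071+0.001+0.12)\,G<\frac G4 .$$

The last assertion follows from Markov's inequality. ∎

THEOREM 2. *Assume (1) and (3), and let $0<\varepsilon\le\frac12$. Then $F$ has a unique zero $x^*$. From any $x_0$, and knowing only $L$, the algorithm of §2 finds a point $x$ with*

$$\mu\|x-x^*\|\le\|F(x)\|\le\varepsilon\|F(x_0)\| .$$

*In Case A it does so with probability one, and the expected number of evaluations of $F$ is $O(\kappa\log(2\kappa)\log(1/\varepsilon))$. In Case B the number of evaluations of $f$ and $F$ is $O(\kappa\log^3(2\kappa)\log(1/\varepsilon))$. The implied constants are absolute.*

*Proof.* Let $m_*$ be the least order satisfying the condition of Theorem 1. All larger orders satisfy it too, and $2^{m_*}=O(\kappa\log(2\kappa))$.

In Case B a stage ends by order $m_*$, so it costs $O(m_*^2\,2^{m_*})$. In Case A, whatever the earlier history, a stage reaches order $m_*+i$ with probability at most $4^{-i}$. Its expected cost is therefore at most

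$$7\cdot2^{m_*}\Big(1+\sum_{i\ge0}2^i4^{-i}\Big)=21\cdot2^{m_*}.$$

Each stage halves $\|F\|$, so $\lceil\log_2(1/\varepsilon)\rceil$ stages suffice.

Finally, (3) implies $\|F(x)-F(y)\|\ge\mu\|x-y\|$. Unless a zero is met, the points produced by successive stages thus form a Cauchy sequence, and its limit is a zero of $F$. The same inequality gives uniqueness and the bound on $\|x-x^*\|$. ∎

**4. Unequal moduli.** We now return to a function that is strongly convex along $X_+$ and strongly concave along its orthogonal complement $X_-$. Replacing $f$ by $-f$ if necessary, assume $\mu_+\ge\mu_-$. Put $\sigma=\mu_+/2$, and for $y\in X$ define

$$f_y(x)=f(x)-\tfrac\sigma2\|x-y\|^2,\qquad F_y(x)=F(x)-\sigma(x-y).$$

This shift requires no knowledge of the splitting. By (2),

$$(F_y(x+v)-F_y(x),Kv)\ge(\mu_+-\sigma)\|v_+\|^2+(\mu_-+\sigma)\|v_-\|^2\ge\sigma\|v\|^2 . \tag{16}$$

Theorem 2 therefore applies to $F_y$, with Lipschitz constant $2L$ and modulus $\sigma$. Let $x(y)$ be the zero of $F_y$, and let $g(y)=-f_y(x(y))$.

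LEMMA 6. *The function $g$ is strongly convex with modulus $a=\mu_-/3$, and its minimizer is $x^*$. Its gradient is $\sigma(y-x(y))$, and is Lipschitz with constant $\ell=\mu_+$.*

*Proof.* By (16), $x(y)$ is Lipschitz in $y$. Since it is a stationary point of $f_y$, a first-order expansion gives

$$\nabla g(y)=\sigma(y-x(y))=-F(x(y)).$$

This vanishes at $y=x^*$.

Let $x=x(y)$ and $x'=x(y')$. There is a symmetric $H$ with $F(x')-F(x)=H(x'-x)$ whose quadratic form is at least $\mu_+$ on unit vectors of $X_+$ and at most $-\mu_-$ on unit vectors of $X_-$. To obtain it, average the Hessian of a mollification of $f$ along the segment from $x$ to $x'$, and pass to a subsequential limit. By the Courant–Fischer theorem, $H$ has no eigenvalue in $(-\mu_-,\mu_+)$.

Now $y'-y=(I-H/\sigma)(x'-x)$, so

$$\nabla g(y')-\nabla g(y)=\sigma H(H-\sigma I)^{-1}(y'-y).$$

For $\lambda\le-\mu_-$ or $\lambda\ge2\sigma$, the number $\sigma\lambda/(\lambda-\sigma)$ lies in $[\mu_-/3,\mu_+]$. This proves both bounds. ∎

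THEOREM 3. *Let $f$ satisfy (1), and be strongly convex and strongly concave, with moduli $\mu_+\ge\mu_->0$, along two unknown orthogonal complementary subspaces. Let $L,\mu_+,\mu_-$ be known, $\kappa=L/\mu_-$, and $0<\varepsilon\le\frac12$. Then a point with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ can be found with an expected number*

$$O\Big(\frac L{\sqrt{\mu_+\mu_-}}\,\log^2(2\kappa)\,\log\frac{2\kappa}\varepsilon\Big)$$

*of evaluations of $F$. If values of $f$ are also used, the bound holds deterministically with $\log^4$ in place of $\log^2$.*

*Proof.* Put $\beta=\sqrt{a/\ell}$. Starting from $z=q=x_0$, apply Nesterov's iteration to $g$:

$$y=\frac{z+\beta q}{1+\beta},\qquad z\leftarrow y-\frac1\ell\nabla g(y),\qquad q\leftarrow(1-\beta)q+\beta y-\frac\beta a\nabla g(y).$$

For a function of convexity modulus $a$ with $\ell$-Lipschitz gradient, an exact step from any $z,q$ multiplies

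$$V=g(z)-g(x^*)+\tfrac a2\|q-x^*\|^2$$

by at most $1-\beta$; see [18], [19].

We replace $\nabla g(y)$ by $\sigma(y-\tilde x)$. Here $\tilde x$ is obtained by applying Theorem 2 to $F_y$ from the starting point $y$, with tolerance $a/(6L)$. By (16), the error $h$ in the gradient satisfies

$$\|h\|\le\|F_y(\tilde x)\|\le\frac a{6L}\|F(y)\|\le\frac a6\|y-x^*\|\le\frac{\sqrt{2aV}}6 .$$

The last inequality holds because $z$ and $q$ both lie within $\sqrt{2V/a}$ of $x^*$.

The function $(g-g(x^*))^{1/2}$ is Lipschitz with constant $\sqrt{\ell/2}$. The error therefore changes the new value of $\sqrt V$ by at most

$$\Big(\frac1{2\ell}+\frac{\beta^2}{2a}\Big)^{1/2}\|h\|=\frac{\|h\|}{\sqrt\ell}\le\frac\beta4\sqrt V .$$

Thus each inexact step multiplies $\sqrt V$ by at most $1-\beta/4$.

Initially $V\le\ell\|F(x_0)\|^2/\mu_-^2$, and at all times $\|F(z)\|\le L\sqrt{2V/a}$. Hence $O(\beta^{-1}\log(2\kappa/\varepsilon))$ steps suffice. By Theorem 2, each costs $O((L/\mu_+)\log^2(2\kappa))$ evaluations in expectation in Case A, and $O((L/\mu_+)\log^4(2\kappa))$ in Case B. ∎

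**5. Computational remarks.** A cycle of order $m$ stores $O(m)$ vectors. The vectors $c$ and $d$ can be updated incrementally, and each $S_k$ can be recovered from a single running total. On the average a step of Case A then takes a bounded number of vector operations.

The results are for exact arithmetic, and the method has not been tested numerically. The constants were chosen to keep the proofs short and are too conservative for practical use.

We have not determined whether the factor $\log(2\kappa)$ in Theorem 2 is necessary. It arises because a fixed total weight is shared among the $m$ time scales. Our analysis also does not cover functions that are merely convex-concave, or nondegenerate functions for which no map $K$ as in (3) exists.
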